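# OPTIMAL INVESTMENT-CONSUMPTION PROBLEM WITH A BOUNDED NONCONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility maximization in a Brownian market with bounded, possibly non-Markovian coefficients and bounded inverse volatility. The portfolio weights and the consumption rate are jointly confined to a bounded closed set that need not be convex. For general utilities of polynomial growth, concave in consumption, we prove that an optimal feedback strategy exists whenever the consumption rates allowed with each portfolio form an interval. Its wealth equation is solved in the weak sense, so it may involve private randomization. Neither qualification can be dropped. For a fixed constraint set with positive consumption rates, the interval condition is necessary and sufficient for existence under all concave state-dependent utilities of polynomial growth. For every smooth utility of polynomial growth with positive derivative and strictly monotone relative risk aversion, there are a complete market and a constraint in which every optimal strategy uses randomization. The proof rests on a bang-bang principle for scalar states driven only by the market noise.

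*2020 Mathematics Subject Classification.* Primary: 91G10, 93E20; Secondary: 60H10.

*Key words and phrases.* Investment, consumption, nonconvex constraint, occupation measure, dynamic risk constraint.

## 1. Introduction

Since the work of Merton [18], two methods have been used to show that a continuous-time investor has an optimal strategy. The first is martingale duality. Cvitanić and Karatzas [8] treated convex portfolio constraints by means of fictitious markets, and Larsen and Žitković [16] obtained existence in semimartingale models. A dynamic risk limit, as in Yiu [22], restricts investment and consumption together. Liu, Yiu and Teo [17] pointed out that numerical work on such limits had taken existence for granted, and they extended the fictitious market method to a closed convex constraint on the pair. Duality accommodates general utilities, but it needs a convex constraint.

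Many constraints are not convex. A fund may limit the number of stocks held, require a minimum size for each position, or allow only a finite menu of portfolios. Value at risk itself is not a convex risk measure. Such constraints have been handled by the second method, dynamic programming; see Hu, Imkeller and Müller [11], Cheridito and Hu [6], Nutz [20], and Moreno-Bromberg, Pirvu and Réveillac [19]. In these works wealth factors out of the value function. This requires power or logarithmic utility, or exponential utility when amounts are constrained. We know of no published existence theorem in this model that allows both a general utility and a nonconvex constraint.

General control theory does not close the gap. Compactification [9, 10] produces an optimal relaxed control, and the Filippov–Roxin convexity condition is needed to turn it into an actual one. With random coefficients, the state includes the driving Brownian motion. The local characteristics then contain both the volatility vector $p$ of log-wealth and $|p|^2$, so the condition fails as soon as two portfolios are allowed. The theory of nondegenerate diffusions [13] does not apply either, since this state is degenerate under every strategy.

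We show that, for bounded constraints and coefficients, convexity is needed only in the consumption direction. The precise assumptions are in Section 2, and the results are as follows.

- If the consumption rates allowed with each portfolio form an interval, there is an optimal feedback strategy in the weak sense. The set of portfolios can be any compact set, and the terminal utility need not be concave. The attainable joint laws of the market and terminal wealth form a convex compact set.
- If a fixed constraint set has a gap between two positive consumption rates allowed with the same portfolio, then in every market of our class some concave state-dependent utilities have no optimal strategy.
- Strategies adapted to the market alone do not suffice, already for a sum of two power utilities. Thus the existence theorems for constant relative risk aversion do not extend to general utilities in their usual form.

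Rapid switching between two portfolios creates a noise independent of the market; see Kotlov [12] for a general account. Our main observation is that this noise allows the switching to be undone. Where it is present, the conditional distribution of wealth can be split into two parts that stay mixed with each other while favoring different portfolios. Hence an extreme occupation measure does not mix portfolios. Switching between two consumption rates creates no noise, which is why the interval condition remains.

The linear description of occupation measures follows [5, 14], and we use the superposition principle of Lacker, Shkolnikov and Zhang [15]. Looking for nonrandomized controls among extreme points is classical for Markov decision processes and for nondegenerate diffusions with controlled drift [1]. The new step is Lemma 3.1, where the volatility is controlled and the conditional law of the state need not have a density.

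Section 2 sets up the problem and embeds it in a fictitious market with a private lottery. Section 3 shows that the lottery is not used at extreme points. The main theorem is proved in Section 4. Section 5 treats risk limits, the need for randomization, and general scalar control problems. Lemma 3.1 is proved in the Appendix.

## 2. Model and problem

Let $\Omega=C_0([0,T];\mathbb R^d)$ carry Wiener measure $\mathrm P$ and the coordinate process $W$. Let $\Sigma$ be the Polish space of stopped paths $(t,\omega(\cdot\wedge t))$, and let $\Lambda$ be the image of $dt\times \mathrm P$ on $\Sigma$. We identify Borel functions on $\Sigma$ with nonanticipative functionals of $W$, and often omit $\omega$.

The market has interest rate $r$, appreciation rates $\mu$ and a $d\times d$ volatility matrix $\sigma$. With portfolio weights $\pi$ and proportional consumption rate $c$, wealth satisfies
$$
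\frac{dX(t)}{X(t)}=\big(r+\pi^\top(\mu-r\mathbf 1)-c\big)dt+\pi^\top\sigma\,dW(t),\qquad X(0)=x_0>0. \tag{2.1}
$$
The pair $(\pi,c)$ must lie in a set $B(t,\omega)$. Incomplete markets are included by requiring some weights to vanish. We assume throughout:

**(A1)** $r,\mu,\sigma,\sigma^{-1}$ are bounded Borel functions on $\Sigma$.

**(A2)** The sets $B(t,\omega)$ are nonempty, compact, and contained in one bounded subset of $\mathbb R^d\times[0,\infty)$. The distance from each fixed point to $B(t,\omega)$ is Borel on $\Sigma$.

The condition that replaces convexity is:

**(S)** For all $(t,\omega,\pi)$, the section $\{c:(\pi,c)\in B(t,\omega)\}$ is an interval, possibly empty or a single point.

It holds automatically when there is no consumption.

A *randomized strategy* consists of a filtered probability space with filtration $(\mathcal G(t))$, a $(\mathcal G(t))$-Brownian motion $W$, and a progressive process $(\pi,c)$ with values in $B(t,W)$ almost everywhere. The investor may therefore toss coins, but cannot anticipate the market and holds one permitted portfolio at a time. The strategy is *ordinary* if it is adapted to the augmented filtration of $W$. It is a *feedback strategy* if $(\pi(t),c(t))$ is a Borel function of $(t,W(\cdot\wedge t),X(t))$.

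The utilities are $U_1(t,\omega,C)$ on $\Sigma\times[0,\infty)$ and $U_2(\omega,x)$ on $\Omega\times(0,\infty)$. We assume:

**(A3)** $U_1,U_2$ are Borel, take values in $[-\infty,\infty)$, and are upper semicontinuous in the last variable. $U_1$ is concave in $C$. There are $K\ge0$, $\Xi_1\in L^2(\Lambda)$ and $\Xi_2\in L^2(\mathrm P)$ such that, for $x>0$ and $(\pi,c)\in B(t,\omega)$,
$$
U_1(t,cx)\le \Xi_1(t)(x^K+x^{-K}),\qquad U_2(x)\le \Xi_2\,(x^K+x^{-K}). \tag{2.2}
$$

We call the utilities *regular* if, in addition, they are continuous in the last variable and (2.2) holds for their absolute values. Define
$$
J(\pi,c)=E\Big[\int_0^T U_1(t,c(t)X(t))\,dt+U_2(X(T))\Big],
$$
and let $V$ be the supremum of $J$ over randomized strategies.

### 2.1. The embedding problem

Put $Y=\log X$ and $y_0=\log x_0$. Then $dY=b\,dt+p\cdot dW$, where
$$
p=\sigma^\top\pi,\qquad b=r+\pi^\top(\mu-r\mathbf 1)-\tfrac12|p|^2-c. \tag{2.3}
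$$
Let $\Gamma(t,\omega)$ be the set of actions $a=(p,b,c)$ obtained from $B(t,\omega)$. Fix a compact set $\mathbb A\subset\mathbb R^{d+2}$ containing all these sets.

A *test pair* consists of $\varphi\in C_b^\infty(\mathbb R)$ and a process
$$
Z(t)=Z(0)+\int_0^t\alpha\,du+\int_0^t\beta\cdot dW,
$$
where $Z(0)$ is constant and $\alpha,\beta$ are bounded step processes adapted to $W$. For such a pair, set
$$
\mathcal L(t,\omega,y,a)=\alpha\varphi(y)+Z\big(b\varphi'(y)+\tfrac12|p|^2\varphi''(y)\big)+\beta\cdot p\,\varphi'(y).
$$
Consider pairs $q=(\nu,\kappa)$ of positive measures on $\Sigma\times\mathbb R\times\mathbb A$ and $\Omega\times\mathbb R$, with first marginals $\Lambda$ and $\mathrm P$. Let $\mathcal K$ be the convex set of those satisfying
$$
\int Z(T)\varphi\,d\kappa=Z(0)\varphi(y_0)+\int\mathcal L\,d\nu \tag{2.4}
$$
for every test pair. Let
$$
\mathcal K_B=\Big\{q\in\mathcal K:\int \operatorname{dist}(a,\Gamma(t,\omega))\,d\nu=0\Big\}.
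$$
The embedding problem is to maximize over $\mathcal K_B$ the affine functional
$$
\widehat J(q)=\int U_1(t,ce^y)\,d\nu+\int U_2(e^y)\,d\kappa.
$$

Given a randomized strategy, take $\nu$ to be the expected occupation measure of $(t,W(\cdot\wedge t),Y(t),a(t))$ and $\kappa$ to be the law of $(W,Y(T))$. By Itô's formula this pair belongs to $\mathcal K_B$, and $\widehat J(q)=J(\pi,c)$. Therefore
$$
V\le\sup_{\mathcal K_B}\widehat J. \tag{2.5}
$$

For $q\in\mathcal K$, disintegrate
$$
\nu=\Lambda(dt,d\omega)\,\lambda_t(\omega,dy)\,m(t,\omega,y;da).
$$
Writing $m(f)=\int f\,dm$, define the following functions of $(t,\omega,y)$:
$$
\bar b=m(b),\qquad \bar p=m(p),\qquad s=\big(m(|p-\bar p|^2)\big)^{1/2}.
$$
The next lemma realizes $q$ in a fictitious market, where $s$ is the stake in a private lottery $W^\circ$.

**Lemma 2.1.** *For each $q\in\mathcal K$ there is a filtered probability space with a $(d+1)$-dimensional Brownian motion $(W,W^\circ)$ and a continuous adapted solution of*
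$$
dY=\bar b\,dt+\bar p\cdot dW+s\,dW^\circ,\qquad Y(0)=y_0, \tag{2.6}
$$
*with coefficients evaluated at $(t,W,Y(t))$. The law of $(W,Y(T))$ is $\kappa$, and for bounded Borel $F$,*
$$
\int F\,d\nu=E\int_0^T\!\!\int F(t,W,Y(t),a)\,m(t,W,Y(t);da)\,dt. \tag{2.7}
$$

*Proof.* On $\Omega$, let
$$
M^\varphi(t)=\varphi(y_0)+\int_0^t\lambda_u\big(\bar b\varphi'+\tfrac12(|\bar p|^2+s^2)\varphi''\big)du+\int_0^t\lambda_u(\bar p\varphi')\cdot dW.
$$
Write $\kappa=\mathrm P(d\omega)\kappa_\omega(dy)$. The product rule for $ZM^\varphi$ and (2.4) give
$$
E\big[Z(T)(\kappa_W(\varphi)-M^\varphi(T))\big]=E\int_0^T\alpha(t)\big(\lambda_t(\varphi)-M^\varphi(t)\big)dt.
$$
With $\alpha=0$, the variables $Z(T)$ are dense in $L^2(\mathrm P)$. Hence $\kappa_W(\varphi)=M^\varphi(T)$, and then $\lambda_t(\varphi)=M^\varphi(t)$ almost everywhere.

Apply this to a countable subset of $C_c^\infty(\mathbb R)$ that is dense in $C_0(\mathbb R)$. We obtain a vaguely continuous adapted version of $\lambda$, with values in subprobability measures. By continuity it satisfies $\lambda_t(\varphi)=M^\varphi(t)$ for all $t$, almost surely, for each $\varphi\in C_c^\infty$. For cutoffs $\varphi_j=\varphi(\cdot/j)$, with $0\le\varphi\le1$ and $\varphi=1$ near zero, Doob's inequality gives
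$$
E\sup_t|M^{\varphi_j}(t)-1|^2=O(j^{-2}).
$$
Thus all $\lambda_t$ are probability measures, $\lambda$ is weakly continuous, and $\lambda_T=\kappa_W$.

The superposition principle [15, Theorem 1.3] states the following in this setting. Suppose the coefficients are bounded, progressive and Borel in the state, and a continuous adapted probability-valued process satisfies $\lambda_t(\varphi)=M^\varphi(t)$ for all $\varphi\in C_c^\infty$. Then an extension on which $W$ remains Brownian carries an independent Brownian motion $W^\circ$ and a solution of (2.6) whose conditional law at each time $t$, given $W$, is $\lambda_t$. To match the dimensions in [15], regard $Y$ as the first coordinate of an $\mathbb R^d$-valued process whose other coordinates vanish. Both assertions follow. □

## 3. Extreme points in the fictitious market

The following bang-bang principle is the main step. It involves neither the constraint nor the utilities.

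**Lemma 3.1.** *If $q=(\nu,\kappa)$ is an extreme point of $\mathcal K$, then $s=0$ $\nu$-almost everywhere.*

Its proof occupies Section 7.

**Lemma 3.2.** *For weak convergence of measures, $\mathcal K$ is compact, $\mathcal K_B$ is a nonempty closed face of $\mathcal K$, and $\widehat J$ is upper semicontinuous on $\mathcal K_B$.*

*Proof.* By Lemma 2.1, every exponential moment of $y$ under $\nu$ and $\kappa$ is bounded uniformly on $\mathcal K$. The first marginals are fixed, so $\mathcal K$ is tight.

We use the semicontinuity theorem for Young measures [2]. Along a weakly convergent sequence with fixed first marginal, the integral of a Borel function is upper semicontinuous if the function is upper semicontinuous in the remaining variables and its positive part is uniformly integrable. By Hölder's inequality, uniform integrability holds for any function bounded above by $\Xi e^{K|y|}$ with $\Xi\in L^2$.

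Applying the theorem to $\pm\mathcal L$ and $\pm Z(T)\varphi$ shows that $\mathcal K$ is closed. It also shows that the nonnegative affine functional defining $\mathcal K_B$ is continuous, so its zero set is a closed face. A measurable selection of $B$ supplies an element of this face. For $\widehat J$, use (2.2) and set the first integrand equal to $-\infty$ off $\Gamma$. □

**Lemma 3.3.** *Assume (S), and let $q=(\nu,\kappa)$ be an extreme point of $\mathcal K_B$. There is a feedback strategy for which $(W,\log X(T))$ has law $\kappa$ and $J(\pi,c)\ge\widehat J(q)$.*

*Proof.* Since $\mathcal K_B$ is a face, $q$ is extreme in $\mathcal K$. By Lemma 3.1, $m$ is almost everywhere concentrated on the actions in $\Gamma$ with $p=\bar p$. All these actions have the same portfolio
$$
\bar\pi=(\sigma^\top)^{-1}\bar p.
$$
Put $\bar c=m(c)$. By (S), $(\bar\pi,\bar c)\in B$ almost everywhere. On the exceptional set, replace this pair by a fixed measurable selection of $B$.

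The drift in (2.3) is affine in $c$, so $\bar b$ is the drift of $(\bar\pi,\bar c)$. As $s=0$, equation (2.6) says that $e^Y$ is the wealth process of this feedback strategy. Its terminal law is as claimed. Finally, Jensen's inequality gives $U_1(t,\bar ce^y)\ge\int U_1(t,ce^y)\,m(da)$. □

## 4. The existence problem

We can now state the main result.

**Theorem 4.1.** *Assume (A1)–(A3).*

1. *If (S) holds, then $V$ is attained by a randomized strategy in feedback form.*
2. *If the utilities are regular, then $V$ is also the supremum of $J$ over ordinary strategies.*
3. *If (S) holds, the laws of $(W,X(T))$ under randomized strategies form a convex, weakly compact set. It is the closure of the set of laws under ordinary strategies.*
4. *Let $B$ be constant. Suppose it contains $(\pi_0,c_1)$ and $(\pi_0,c_2)$, with $0<c_1<c_2$, but no $(\pi_0,c)$ with $c_1<c<c_2$. Then there are regular, concave, strictly increasing, state-dependent utilities for which no randomized strategy is optimal.*

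*In particular, fix a market and a nonempty compact $B\subset\mathbb R^d\times(0,\infty)$. Optimal randomized strategies exist for all regular concave utilities if and only if $B$ satisfies (S).*

**Remark 1.** Convexity of the *closure* of a set of attainable laws is known in related models; see Pfeiffer [21]. The point of part (3) is that every law in the closure is attained without relaxing the constraint.

### 4.1. The proof of Theorem 4.1

#### 4.1.1. The proof of part (1)

By Lemma 3.2, the maximizers of $\widehat J$ form a nonempty compact face of $\mathcal K_B$. By the Krein–Milman theorem, this face has an extreme point $q$, which is extreme in $\mathcal K_B$. Lemma 3.3 and (2.5) give a feedback strategy with $J\ge\widehat J(q)\ge V$. □

#### 4.1.2. The proof of part (2)

It suffices to prove the following approximation lemma. Arguments of this kind are standard; compare [3, 21].

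**Lemma 4.2.** *Every randomized strategy can be approximated by ordinary strategies so that the laws of $(W,X(T))$ converge and, for regular utilities, the values of $J$ converge.*

*Proof.* Approximate $(\pi,c)$ in $L^2$ by adapted step processes that take finitely many values and are deterministic on the first step. Replace each value by a measurably chosen nearest point of $B(t,W)$. This at most doubles the error. The wealth processes converge uniformly in probability and have uniformly bounded moments of every real order. Hence their laws converge, and so do the values of $J$ in the regular case.

We may thus suppose that the strategy is determined by $W$ and a finite-valued vector $\mathbf z=(z_1,\dots,z_k)$. Here $z_j$ is $\mathcal G(t_j)$-measurable and is used only after $t_j$, with $0<t_1<\dots<t_k$.

The conditional law of $z_j$ given $W,z_1,\dots,z_{j-1}$ depends on $W$ only up to $t_j$. Successive quantile transforms therefore give
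$$
(W,\mathbf z)\overset{\rm law}{=}(W,f(W,\Upsilon)),
$$
where $\Upsilon$ is uniform on $[0,1]^k$ and independent of $W$, and $f_j$ uses $W$ only up to $t_j$. Each set $\{u:f(\omega,u)=z\}$ is a box.

Let $\Upsilon^l$ be uniform on $[0,1]^k$ and measurable with respect to $W(\cdot\wedge t_1/l)$. For $\Phi\in L^1(\mathrm P)$, Blumenthal's law gives $E[\Phi\mid W(\cdot\wedge t_1/l)]\to E\Phi$ in $L^1$. Consequently
$$
E[\Phi\,1_{\{\Upsilon^l\in Q\}}]\to E[\Phi\operatorname{vol}(Q)]
$$
for every fixed box $Q$. The same holds for boxes depending measurably on $W$, by inner and outer approximation with boxes on a finite grid.

It follows that $E\Phi_{f(W,\Upsilon^l)}(W)\to E\Phi_{\mathbf z}(W)$ for every finite family of integrable $\Phi_z$. Take $\Phi_z$ to be the total utility, or a bounded function of $(W,X(T))$, under the strategy with $\mathbf z$ frozen at $z$. The strategies determined by $f(W,\Upsilon^l)$ are ordinary, which proves the lemma. □

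#### 4.1.3. The proof of part (3)

The set $\{\kappa:(\nu,\kappa)\in\mathcal K_B\}$ is convex and compact, and it contains all attainable laws of $(W,Y(T))$. We show that each of its elements is attainable.

Encode a strategy by the law of the continuous path $\big(W,Y,\int_0^\cdot(\pi,c)\,dt\big)$. The set $\mathcal S$ of these laws is characterized by two requirements. The last component is Lipschitz with derivative in $B$ almost everywhere. With $M=Y-y_0-\int b\,dt$, the processes
$$
W_i,\quad W_iW_j-\delta_{ij}t,\quad M,\quad M^2-\int|p|^2dt,\quad MW_i-\int p_i\,dt
$$
are martingales starting at zero in the canonical filtration. Indeed, these conditions make $W$ Brownian and force $M=\int p\cdot dW$. They amount to countably many equations for expectations of Borel functions, with uniform moment bounds. Hence $\mathcal S$ is Borel and is closed under mixtures.

By Choquet's theorem, each $q\in\mathcal K_B$ is the barycenter of a probability measure on the extreme points. By Lemma 3.3 and the Jankov–von Neumann selection theorem, we can assign to each extreme point, universally measurably, an element of $\mathcal S$ with the same terminal law. The mixture of these elements belongs to $\mathcal S$ and has terminal law $\kappa$. Lemma 4.2 gives the assertion about the closure. □

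#### 4.1.4. The proof of part (4)

Put $c_0=(c_1+c_2)/2$, and let $R$ solve (2.1) for the forbidden constant pair $(\pi_0,c_0)$. Let $H$ be the state price density,
$$
dH=-H\big(r\,dt+\sigma^{-1}(\mu-r\mathbf 1)\cdot dW\big),\qquad H(0)=1.
$$
Define
$$
\begin{aligned}
U_1(t,C)&=H(t)\big(C-\tfrac12\operatorname{dist}(C,[c_1R(t),c_2R(t)])\big),\\
U_2(x)&=H(T)\big(x-\tfrac12|x-R(T)|\big).
\end{aligned}
$$
These utilities are regular, concave and strictly increasing. Every randomized strategy satisfies the budget identity
$$
E\Big[\int_0^T HcX\,dt+H(T)X(T)\Big]=x_0,
$$
so $J\le x_0$. Hold $\pi_0$ and alternate between $c_1$ and $c_2$ on intervals of equal length tending to zero. Then $X/R\to1$ uniformly, and hence $V=x_0$.

An optimal strategy would therefore satisfy
$$
c_1R\le cX\le c_2R\quad\text{almost everywhere}. \tag{4.1}
$$
Let $D=\log(X/R)$. Its volatility is $\sigma^\top(\pi-\pi_0)$, and its drift differs from $c_0-c$ by at most a constant times $|\pi-\pi_0|$.

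Fix $\eta>0$. If $D\ge\eta$, then (4.1) gives $c\le c_2e^{-\eta}$. Every point of $B$ with this property and with $\pi=\pi_0$ has $c\le c_1$. Similarly, $D\le-\eta$ gives $c\ge c_1e^\eta>c_1$, which at $\pi=\pi_0$ forces $c\ge c_2$. By compactness of $B$, there is $\epsilon>0$ such that on $\{|D|\ge\eta\}$ either the drift points away from zero, or the volatility has norm at least $\epsilon$.

For all large $L$, the drift of $\cosh(LD)$ is thus nonnegative on $\{|D|\ge\eta\}$. It follows that
$$
E\cosh(LD(t))\le1+CL^2e^{L\eta},
$$
with $C$ independent of $L$. Letting $L\to\infty$ gives $|D(t)|\le\eta$. Since $\eta$ is arbitrary, $D=0$. Then $(\pi,c)=(\pi_0,c_0)\notin B$ almost everywhere, a contradiction. □

## 5. Examples and discussions

### 5.1. A risk limit with a nonconvex portfolio menu

Let $r\ge0$, and let $\Pi\subset\mathbb R^d$ be any compact set containing zero. It may encode a limit on the number of holdings, minimum position sizes, or a finite menu. Consider the relative value at risk limit in [17, (5.4)], with horizon $\Delta$, confidence level $k\in(0,1)$ and bound $R_0\in[0,1)$. Together with $\pi\in\Pi$, it requires
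$$
0\le c\le r+\pi^\top(\mu-r\mathbf 1)+\frac{\Phi^{-1}(1-k)}{\sqrt\Delta}|\sigma^\top\pi|-\frac{\log(1-R_0)}{\Delta},
$$
where $\Phi$ is the normal distribution function. This constraint satisfies (A2) and (S), so Theorem 4.1 gives an optimal feedback strategy for all utilities satisfying (A3). More generally, a limit on any monotone risk measure of the projected loss satisfies (S), because lowering consumption lowers the loss.

Part (3) also covers criteria other than expected utility. Any upper semicontinuous functional of the law of $(W,X(T))$ attains its maximum. This remains true under an additional feasible closed condition on that law, such as $P(X(T)\ge w)\ge k$.

### 5.2. Discussions on randomization

Control problems that have only weak optimizers are known; see Beneš, Karatzas and Rishel [4], and also Cox and Robinson [7]. The next example rests on Tanaka's equation. It applies, for instance, to $U(x)=x^{1/2}-x^{-1/2}$.

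**Theorem 5.1.** *Let $U\in C^2(0,\infty)$ satisfy $U'>0$ and $|U(x)|\le C(x^K+x^{-K})$. Suppose $-xU''(x)/U'(x)$ is strictly monotone. Take $d=1$, $T=2$, $x_0=1$, $U_1=0$, $U_2=U$, and*
$$
B(t)=\{(-1,0),(1,0)\}\quad(t\le1),\qquad B(t)=\{(0,0)\}\quad(t>1).
$$
*There is a market satisfying (A1), with $\sigma=1$, in which the supremum over ordinary strategies is not attained. Under every optimal randomized strategy, the sign of $\log X(1)$ is a fair coin independent of $W(\cdot\wedge1)$.*

*Proof.* Put $u(y)=U(e^y)$. Then $A=-u''/u'$ is strictly monotone. Choose a smooth $\xi:[0,\infty)\to(0,\infty)$ whose derivative is nonzero exactly on $(1,2)$. Take $\xi'\ge0$ if $A$ decreases and $\xi'\le0$ if $A$ increases. Define
$$
\bar A(z)=-\frac{u'(\xi(z)+z)-u'(\xi(z)-z)}{u(\xi(z)+z)-u(\xi(z)-z)},\qquad D(z)=D(0)\exp\int_0^z\xi'\bar A.
$$
Choose $D(0)$ so that $ED(|N|)=1$ for a standard normal $N$, and set $G(z,y)=D(z)u(\xi(z)+y)$. Then
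$$
G_z(z,y)=D(z)\xi'(z)\big(\bar A(z)u+u'\big)(\xi(z)+y).
$$
This has the same value $j(z)$ at $y=z$ and $y=-z$. For $1<z<2$, its derivative in $y$ is $D\xi'u'(\bar A-A)$, which changes sign once, from negative to positive. Thus $G_z(z,y)-j(z)$ has the sign of $|y|-z$ for $1<z<2$, and vanishes for other $z$. Integration gives, for $\rho\ge0$,
$$
G(\rho,y)\le G(|y|,y)-\int_\rho^{|y|}j(z)\,dz. \tag{5.1}
$$
Equality holds exactly when $\iota(\rho)=\iota(|y|)$, where $\iota(z)=(z\vee1)\wedge2$.

To construct the market, let
$$
F(t,z)=ED(|z+\sqrt{1-t}\,N|),\qquad \theta=F_z/F.
$$
The function $\theta$ is bounded and Lipschitz in $z$, with $\theta(t,0)=0$. Hence
$$
S(t)=W(t)+\int_0^t\theta(v,\rho(v))\,dv,\qquad \rho(t)=S(t)-\min_{v\le t}S(v)
$$
has a unique pathwise solution on $[0,1]$. Set $r=\frac12$ and $\mu=\frac12+\theta(t,\rho(t))$ on $[0,1]$, and $r=\mu=\xi(\rho(1))$ on $(1,2]$. For every strategy,
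$$
Y(t)=\int_0^t\pi\,dS\quad(t\le1),\qquad Y(2)=Y(1)+\xi(\rho(1)).
$$

Let $Q$ be the Girsanov measure under which $S$ is Brownian on $[0,1]$. Itô's formula for $F(t,\rho(t))$ gives $dP/dQ=D(\rho(1))$. Under $Q$, the process $Y$ is Brownian on $[0,1]$, so $|Y(1)|$ and $\rho(1)$ have the same law. By (5.1),
$$
J=E^Q G(\rho(1),Y(1))\le EG(|N|,N). \tag{5.2}
$$
This bound is attained. Start with a $Q$-Brownian motion $Y$, and put $\pi=\operatorname{sgn}Y$ and $S=\int\pi\,dY$. Tanaka's formula gives $\rho=|Y|$. Now define $P$ and $W$ by the preceding relations, and continue $W$ independently after time $1$.

Every optimal strategy therefore has $\iota(\rho(1))=\iota(|Y(1)|)$. Take $Q$-conditional expectations given $\mathcal G(t)$, for $t<1$. Since $z\mapsto E\iota(|z+\sqrt{1-t}\,N|)$ is strictly increasing on $[0,\infty)$, we obtain $|Y|=\rho$ on $[0,1]$.

It follows that $S=\int1_{\{\rho>0\}}d\rho$, the path $W(\cdot\wedge1)$ and the density $dP/dQ$ are all functionals of $|Y(\cdot\wedge1)|$. Under $Q$, the sign of $Y(1)$ is a fair coin independent of that path, and so it is under $P$ as well. No optimal strategy is ordinary. By Theorem 4.1(2), the ordinary supremum still equals $V$. □

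### 5.3. Discussions on the convexity condition

The same method shows that, for a scalar state with bounded coefficients, Filippov–Roxin convexity is needed only among actions with the same diffusion vector.

**Theorem 5.2.** *Let $\mathcal U$ be a compact metric space. Let $p,b,f$ be bounded Borel functions on $\Sigma\times\mathbb R\times\mathcal U$, continuous in $(y,u)$, with $p$ taking values in $\mathbb R^d$. Let $g(\omega,y)$ be bounded, Borel and continuous in $y$. Suppose that for every $(t,\omega,y)$ and $p_0$ the set*
$$
\{(b(u),z):\ p(u)=p_0,\ z\le f(u)\}
$$
*is convex. Then the maximum of $E[\int_0^Tf\,dt+g(W,Y(T))]$ over weak controlled solutions of $dY=b\,dt+p\cdot dW$, $Y(0)=y_0$, is attained by a Borel feedback control.*

*Proof.* Use the third action coordinate for the running reward, and put $\Gamma(t,\omega,y)=\{(p,b,f)(t,\omega,y,u):u\in\mathcal U\}$. As in Lemma 3.2, $\int\operatorname{dist}(a,\Gamma)\,d\nu$ is continuous on $\mathcal K$. It tends to zero along schemes that use a constant control and freeze $y$ on a time grid of vanishing mesh. Its zero set is therefore a nonempty compact face, and it contains the pairs $(\nu,\kappa)$ of all weak controlled solutions.

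Choose an extreme maximizer on this face. By Lemma 3.1, $p=\bar p$ under $m$. The convexity assumption and measurable selection give $u(t,\omega,y)$ with $p(u)=\bar p$, $b(u)=\bar b$, and $f(u)$ at least the mean reward under $m$. Lemma 2.1 supplies the required solution. □

## 6. Concluding remarks

For bounded constraints and coefficients, existence of an optimal strategy requires no convexity in the portfolio, provided that the investor may randomize. The remaining condition concerns consumption alone, and monotone risk limits satisfy it. Boundedness is used for compactness, so our results do not contain the theorems for unbounded sets in [8, 11]. We have also not decided whether a consumption gap with lower endpoint zero always causes nonexistence for some concave utilities.

## 7. Appendix. Proof of Lemma 3.1

Represent $q$ as in Lemma 2.1, and suppose that $s$ is not zero almost everywhere. For some coordinate $i$, the function $\psi=p_i-\bar p_i$ then satisfies
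$$
m(\psi)=0,\qquad v:=m(\psi^2)\le s^2,\qquad \int v\,d\nu>0.
$$
Put $b^\psi=m(\psi b)$, $p^\psi=m(\psi p)$ and $a^\psi=m(\psi|p|^2)$. We evaluate these functions along $(t,W,Y(t))$ without changing notation.

We shall construct bounded Borel functions $f,f^\circ$ such that, for all test pairs,
$$
\int Z(T)\varphi f^\circ d\kappa=\int\mathcal Lf\,d\nu,\qquad\text{while}\qquad \int\psi f\,d\nu>0. \tag{A.1}
$$
Taking $\varphi=1$, first with $\alpha=0$ and then with general $\alpha$, shows that $f^\circ\kappa$ and $f\nu$ have zero first marginals. Thus $q$ plus or minus a small multiple of $(f\nu,f^\circ\kappa)$ belongs to $\mathcal K$, and $q$ is not extreme.

**Step 1. A short interval with nearly constant coefficients.** Choose $(p_*,s_*,v_*)$ in the support of the distribution of $(\bar p,s,v)$ under $\nu$, with $v_*>0$. Then $s_*>0$. Fix $\varepsilon=10^{-8}$. A small $\delta\in(0,1)$ will be chosen in Steps 4 and 5.

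Let
$$
\Psi=|\bar p-p_*|^2+|s-s_*|^2+|v-v_*|^2.
$$
The set $\{\Psi<\delta/2\}$ has positive $dt\times P$ measure. Also, $E[\tau^{-1}\int_t^{t+\tau}\Psi\,du\mid\mathcal G(t)]\to\Psi(t)$ in $L^1(dt\times P)$ as $\tau\downarrow0$. Hence there are $t_0$, a length $0<\tau\le\delta\wedge(T-t_0)$, and an event $\Omega_0\in\mathcal G(t_0)$ of positive probability such that
$$
E\Big[\int_{t_0}^{t_0+\tau}\Psi\,dt\,\Big|\,\Omega_0\Big]\le\delta\tau. \tag{A.2}
$$
From now on, all probabilities and expectations are conditional on $\Omega_0$. The increments of $(W,W^\circ)$ after $t_0$ remain Brownian. Constants $C$ may depend on $\varepsilon,s_*$ and $\mathbb A$, but not on $\delta$ or $n$. Terms $o(1)$ tend to zero as $n\to\infty$ with $\delta$ fixed.

Let $n$ be a power of two, $h=\tau/n$ and $t_k=t_0+kh$. For each of $\bar b,\bar p,s,b^\psi,p^\psi,a^\psi$, a subscript $k\ge1$ denotes its average over $[t_{k-1},t_k]$, and a subscript $0$ denotes zero. The step processes taking these values on $[t_k,t_{k+1})$ converge in $L^2$ to the original processes. Write $\Delta$ for the increment from index $k$ to $k+1$, and set
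$$
Y_0=Y(t_0),\qquad Y_{k+1}=Y_k+\bar b_kh+\bar p_k\cdot\Delta W+s_k\Delta W^\circ.
$$
Then $\max_kE|Y_k-Y(t_k)|^2\to0$.

Define
$$
\chi_k=1_{\{s_k^2\ge(1-\varepsilon/2)s_*^2\}},\qquad \sigma_0=\sqrt{1-\varepsilon}\,s_*,\qquad \hat s_k=(s_k^2-\chi_k\sigma_0^2)^{1/2}.
$$
When $\chi_k=1$, we have $\hat s_k^2\ge\varepsilon s_*^2/2$. By (A.2) and Chebyshev's inequality,
$$
\frac1n\sum_{k<n}P(\chi_k=0)\le C\delta+o(1). \tag{A.3}
$$

We split the lottery into two parts. Add one independent standard normal variable for each step, and rotate it together with $h^{-1/2}\Delta W^\circ$ by a $\mathcal G(t_k)$-measurable angle. This gives independent standard normals $N_k',N_k''$ with
$$
s_k\Delta W^\circ=\sqrt h\,(\hat s_kN_k'+\chi_k\sigma_0N_k'').
$$
Let $\mathcal G_k$ be generated by $\mathcal G(t_k)$ and the added variables of index below $k$. The pair $(N_k',N_k'')$ is independent of $\mathcal G_k\vee\sigma(W)$. We use $N_k'$ to change a weight and $N_k''$ to mix the weights again.

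**Step 2. Construction of the weights.** Let $\vartheta_1(x)=\sqrt{\pi/2}\operatorname{sgn}x$, applied coordinatewise to vectors. Let $\vartheta_2$ be a bounded even function with $E\vartheta_2(N)=0$ and $E[\vartheta_2(N)N^2]=1$ for a standard normal $N$. Note that $E[\vartheta_1(N)N]=1$.

Put $H_k=0$ if $\chi_k=0$, and otherwise
$$
H_k=\frac{\vartheta_1(N_k')}{\hat s_k}\big(\sqrt h\,b_k^\psi+p_k^\psi\cdot\vartheta_1(\Delta W)\big)+\frac{\vartheta_2(N_k')}{\hat s_k^2}\big(a_k^\psi-2p_k^\psi\cdot\bar p_k\big).
$$
There is $M\ge1$, independent of $n$, with $|H_k|\le M$. Gaussian symmetry gives
$$
\begin{aligned}
E[H_k\mid\mathcal G_k\vee\sigma(W)]&=0, & E[H_k\Delta Y\mid\mathcal G_k]&=\chi_khb_k^\psi,\\
E[H_k\Delta Y\Delta W\mid\mathcal G_k]&=\chi_khp_k^\psi, & E[H_k(\Delta Y)^2\mid\mathcal G_k]&=\chi_kha_k^\psi+O(h^2),
\end{aligned} \tag{A.4}
$$
where $\Delta Y=Y_{k+1}-Y_k$.

Let $\mathcal H=\mathcal G(t_0)\vee\sigma(W)$ and $\mathcal H_k=\mathcal G(t_0)\vee\sigma(W(\cdot\wedge t_k))$. Starting from $\zeta_0=0$, define
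$$
\gamma_k=\frac{\chi_k(1-|\zeta_k|)}M,\qquad \hat\zeta_k=\zeta_k+\gamma_kH_k,\qquad \zeta_{k+1}=E[\hat\zeta_k\mid\mathcal H,Y_{k+1},\chi_k]. \tag{A.5}
$$
The increments of $W$ after $t_{k+1}$ are independent of $\mathcal G_{k+1}$. We may therefore replace $\mathcal H$ by $\mathcal H_{k+1}$ in (A.5). By induction, $\zeta_k$ is $\mathcal G_k$-measurable and
$$
|\zeta_k|\le1,\qquad |\hat\zeta_k|\le1,\qquad E[\zeta_k\mid\mathcal H]=0. \tag{A.6}
$$

**Step 3. The limiting equation.** Let $(\zeta(t),\gamma(t))$ equal $(0,0)$ before $t_0$, $(\zeta_k,\gamma_k)$ on $[t_k,t_{k+1})$, and $(\zeta_n,0)$ from $t_n$ on. Define signed measures by
$$
\nu_n(F)=E\int_0^T m\big((\zeta(t)+\gamma(t)\psi)F\big)\,dt,\qquad \kappa_n(F)=E[\zeta_nF(W,Y(T))].
$$
Here $m$, $\psi$ and $F$ are evaluated along the original process $Y(t)$. By Lemma 2.1, these measures have densities with respect to $\nu$ and $\kappa$ that are bounded uniformly in $n$. Along a subsequence, the densities converge weak* to some $f$ and $f^\circ$.

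Both sides of the equation in (A.1) are continuous in $(\alpha,\beta)\in L^2(\Lambda)$. It is thus enough to consider $\alpha,\beta$ that, on $[t_0,t_0+\tau]$, are adapted step processes on some dyadic grid. For large $n$, we then have $\Delta Z=\alpha h+\beta\cdot\Delta W$ on each step.

The variable $Z(t_{k+1})\varphi(Y_{k+1})$ is measurable for the conditioning in (A.5). Its product with $\zeta_{k+1}$ therefore has the same expectation as its product with $\hat\zeta_k$. Taylor's formula and (A.4) give
$$
\begin{aligned}
&E\big[\zeta_{k+1}Z(t_{k+1})\varphi(Y_{k+1})-\zeta_kZ(t_k)\varphi(Y_k)\big]\\
&\quad=hE\Big[\zeta_k\big\{\alpha\varphi+Z\big(\bar b_k\varphi'+\tfrac12(|\bar p_k|^2+s_k^2)\varphi''\big)+\beta\cdot\bar p_k\varphi'\big\}\Big]\\
&\qquad+hE\Big[\gamma_k\big\{Z\big(b_k^\psi\varphi'+\tfrac12a_k^\psi\varphi''\big)+\beta\cdot p_k^\psi\varphi'\big\}\Big]+O(h^{3/2}).
\end{aligned}
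$$
On the right, $Z,\alpha,\beta$ are evaluated at $t_k$, and $\varphi$ and its derivatives at $Y_k$. As step processes, the two braces converge in $L^1$ to $m(\mathcal L)$ and $m(\psi\mathcal L)$.

Sum over $k$, use the bounds on the weights, and apply Itô's formula on $[t_n,T]$. We obtain
$$
\kappa_n(Z(T)\varphi)-\nu_n(\mathcal L)\to0.
$$
This proves the equation in (A.1). Moreover, since $m(\psi)=0$,
$$
\nu_n(\psi)=E\int_{t_0}^{t_0+\tau}\gamma(t)v(t)\,dt. \tag{A.7}
$$
It remains to show that $\gamma$ does not vanish in the limit, that is, that the weights do not settle at $\pm1$.

**Step 4. The weights remain mixed.** We claim that for sufficiently small $\delta$ and all large $n$,
$$
\frac1n\sum_{k<n}E[\chi_k|\zeta_{k+1}|]\le\frac14. \tag{A.8}
$$

Rescale by setting
$$
\eta_k=\frac{Y_k-Y_0-p_*\cdot(W(t_k)-W(t_0))}{s_*\sqrt\tau},\qquad \eta_k^\circ=\frac{W^\circ(t_k)-W^\circ(t_0)}{\sqrt\tau}.
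$$
The variable $\eta_k^\circ$ is normal with variance $k/n$ and is independent of $\mathcal H$. By (A.2) and $\tau\le\delta$,
$$
\max_kE|\eta_k-\eta_k^\circ|^2\le C\delta+o(1). \tag{A.9}
$$
With $\ell=(1-\varepsilon)/n$, write
$$
\eta_{k+1}=\hat\eta_k+\chi_k\sqrt\ell\,N_k''.
$$
Neither $\hat\eta_k$ nor $\hat\zeta_k$ involves $N_k''$. Let $g_u$ be the centered normal density of variance $u$, and define
$$
\rho_k(y)=E[\chi_kg_\ell(y-\hat\eta_k)\mid\mathcal H],\qquad \rho_k^\zeta(y)=E[\chi_k\hat\zeta_kg_\ell(y-\hat\eta_k)\mid\mathcal H].
$$
Then $\rho_k$ is the conditional density of $\eta_{k+1}$ on $\{\chi_k=1\}$. On that event,
$$
\zeta_{k+1}=\rho_k^\zeta(\eta_{k+1})/\rho_k(\eta_{k+1}). \tag{A.10}
$$
We shall show that $\rho_k^\zeta$ is small in $L^2(\mathbb R)$ on average.

Take a second copy of all the discrete variables, conditionally independent of the first given $\mathcal H$, and mark it by $\dagger$. Put
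$$
D_k=\eta_k-\eta_k^\dagger,\quad \hat D_k=\hat\eta_k-\hat\eta_k^\dagger,\quad \Theta_k=1+\zeta_k\zeta_k^\dagger,\quad \hat\Theta_k=1+\hat\zeta_k\hat\zeta_k^\dagger.
$$
Both $\Theta_k$ and $\hat\Theta_k$ are nonnegative. We follow the energy
$$
e_k=E[\Theta_k|D_k|],\qquad e_0=0.
$$

Let $\mathcal J_k$ be generated by $\mathcal H_k$ and, for both copies, by $Y_k$, $\zeta_k$ and the averaged coefficients of index $k$. The conditional law of these variables given $\mathcal H$ is $\mathcal H_k$-measurable. Hence $\Delta W$ and the four normals $N_k',N_k'',N_k'^\dagger,N_k''^\dagger$ are mutually independent and independent of $\mathcal J_k$. Integrating first over $N_k'^\dagger$ and using (A.4), we find
$$
E[\hat\Theta_k\mid\mathcal J_k]=\Theta_k,\qquad E[\hat\Theta_k(\hat\eta_k-\eta_k)\mid\mathcal J_k]=\frac{h(\Theta_k\bar b_k+\zeta_k^\dagger\gamma_kb_k^\psi)}{s_*\sqrt\tau}.
$$
The symmetric formula holds for the second copy. Since $\hat\Theta_k\ge0$,
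$$
E[\hat\Theta_k|\hat D_k|]\ge E[\hat\Theta_k\hat D_k\operatorname{sgn}D_k]\ge e_k-Ch/\sqrt\tau. \tag{A.11}
$$

Now add the noises $N_k''$ and $N_k''^\dagger$. By Jensen's inequality, this cannot decrease the conditional mean distance. When $\chi_k\chi_k^\dagger=1$, the increase is given by
$$
E|x+\sqrt{2\ell}\,N|-|x|=\int_0^{2\ell}g_u(x)\,du.
$$
By conditional independence of the copies, the averaging in (A.5) does not change the energy. Thus
$$
e_{k+1}=E[\hat\Theta_k|D_{k+1}|]\ge E[\hat\Theta_k|\hat D_k|]+\int_0^{2\ell}E[\hat\Theta_k\chi_k\chi_k^\dagger g_u(\hat D_k)]\,du.
$$
For every finite signed measure $\varpi$ and $0<u\le2\ell$,
$$
\iint g_u(y-y')\,\varpi(dy)\varpi(dy')=\|\varpi*g_{u/2}\|_2^2\ge\|\varpi*g_\ell\|_2^2.
$$
Apply this, conditionally on $\mathcal H$, to the law of $\hat\eta_k$ weighted by $\chi_k$ and by $\chi_k\hat\zeta_k$. With (A.11), it yields
$$
e_{k+1}\ge e_k+2\ell\,E\big(\|\rho_k\|_2^2+\|\rho_k^\zeta\|_2^2\big)-Ch/\sqrt\tau. \tag{A.12}
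$$

To bound the final energy, use $|x-x'|=\int(1_{\{x\le y\}}-1_{\{x'\le y\}})^2dy$. By (A.6),
$$
E[\zeta_n\zeta_n^\dagger|D_n|]=-2E\int\big(E[\zeta_n1_{\{\eta_n\le y\}}\mid\mathcal H]\big)^2dy\le0.
$$
Hence $e_n\le E|D_n|$. Two independent standard normals have mean distance $2/\sqrt\pi$. Summing (A.12) and using (A.9) therefore gives
$$
2\ell\sum_{k<n}E\big(\|\rho_k\|_2^2+\|\rho_k^\zeta\|_2^2\big)\le\frac2{\sqrt\pi}+C\sqrt\delta+o(1). \tag{A.13}
$$

The unweighted densities account for almost all of this bound. For $u=(k+1)/n$, expanding $\|\rho_k-g_u\|_2^2\ge0$ gives
$$
E\|\rho_k\|_2^2\ge2E[\chi_kg_u(\eta_{k+1})]-\|g_u\|_2^2.
$$
Also, $Eg_u(\eta_{k+1}^\circ)=\|g_u\|_2^2=(4\pi u)^{-1/2}$. For $u\ge\varepsilon$, the functions $g_u$ are uniformly bounded and Lipschitz. Summing over these $k$ and using (A.3) and (A.9), we obtain
$$
2\ell\sum_{k<n}E\|\rho_k\|_2^2\ge\frac2{\sqrt\pi}(1-\varepsilon)(1-\sqrt\varepsilon)-C\sqrt\delta-o(1).
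$$
Subtracting this from (A.13) leaves
$$
\frac1n\sum_{k<n}E\|\rho_k^\zeta\|_2^2\le3\sqrt\varepsilon+C\sqrt\delta+o(1). \tag{A.14}
$$

Choose $\delta$ so small that, for large $n$, the right side of (A.14) is at most $1/512$ and $\max_kE\eta_k^2\le2$. By (A.10),
$$
E[\chi_k|\zeta_{k+1}|]\le E\int_{-4}^4|\rho_k^\zeta(y)|\,dy+P(|\eta_{k+1}|>4).
$$
By the Cauchy–Schwarz and Chebyshev inequalities, the average of the right side is at most $(8/512)^{1/2}+1/8=1/4$. This proves (A.8).

**Step 5. The perturbation is nonzero.** For $k\ge1$,
$$
\chi_k(1-|\zeta_k|)\ge1-\chi_{k-1}|\zeta_k|-(1-\chi_{k-1})-(1-\chi_k).
$$
By (A.3) and (A.8), for small $\delta$ and large $n$ the average expectation of the left side is at least $1/2$. Thus $E\int\gamma\,dt\ge\tau/(2M)$. Since $0\le\gamma\le1/M$, equations (A.2) and (A.7) give
$$
\nu_n(\psi)\ge\frac\tau M\Big(\frac{v_*}2-\sqrt\delta\Big).
$$
Fix $\delta$ satisfying the preceding requirements and $\sqrt\delta<v_*/2$. The lower bound is positive and independent of $n$, so $\int\psi f\,d\nu>0$. This establishes (A.1) and the lemma. □
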